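\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\oo}{\mathcal{O}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Sierksma's conjecture up to a polynomial factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{52A35, 05A16, 55N91}
\keywords{Tverberg's theorem, Sierksma's conjecture, Bethe entropy, Morse theory}

\begin{document}

\begin{abstract}
Sierksma conjectured in 1979 that any $(k-1)(d+1)+1$ points in $\rr^d$ have at least $((k-1)!)^d$ Tverberg partitions into $k$ parts. We prove the conjecture in every dimension up to a factor polynomial in $k$. The best previous bound loses a factor exponential in $dk$. When $k$ is a prime power our loss is at most $k^{(d+1)/2}$, and the bound holds for continuous maps. The main tool is an estimate for the Morse index of the difference between two entropies on a product of simplices.
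\end{abstract}

\maketitle

\section{Introduction}

A partition $A_1,\ldots,A_k$ of a finite set $X\subset\rr^d$ is a \emph{Tverberg partition} if $\bigcap_{j=1}^k\conv A_j\neq\emptyset$. Tverberg's theorem \cite{Tve66} guarantees one as soon as $X$ has
\[
n=(k-1)(d+1)+1
\]
points. These partitions are the obstruction to a weak form of linear classification. Sober\'on \cite{Sob24} used the tensor construction of Sarkaria \cite{Sar92} and B\'ar\'any and Onn \cite{BO96} to build multi-class support vector machines whose hard-margin versions exist exactly when the classes are not a Tverberg partition. Thus $n$ is the first size at which some labeling of generic data must fail, and we may ask how many labelings fail.

This is one of the oldest questions on Tverberg's theorem \cite{BS18}. Let $T_k(X)$ be the number of unordered Tverberg partitions of $X$ into $k$ parts. Sierksma \cite{Sie79} conjectured that \textit{every set $X$ of $n$ points in $\rr^d$ satisfies $T_k(X)\ge((k-1)!)^d$}. Equality holds if we put $k-1$ points near each vertex of a simplex and one at its center. The only nontrivial cases known are $k=3$ with $d=2$ \cite{Hel08,Sob26} or $d=3$ \cite{Na26}.

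Vu\v{c}i\'c and \v{Z}ivaljevi\'c \cite{VZ93} obtained roughly the square root of the conjectured bound for prime $k$. Their method was extended to prime powers by Hell \cite{Hel07}, and to all $k$ by Blagojevi\'c and Blagojevi\'c \cite{BB26}. Recently, Lopez and Sober\'on \cite{LS26} used a rank argument to show that
\[
T_k(X)\ge((k-1)!)^d\exp(-O(dk)).
\]
Our main result replaces this exponential loss by a polynomial one. We assume $d,k\ge2$ throughout.

\begin{theorem}\label{thm:main}
For every $d$ there is a constant $C_d$ such that, for every $k$, every set $X$ of $(k-1)(d+1)+1$ points in $\rr^d$ satisfies
\[
T_k(X)\ge\frac{((k-1)!)^d}{k^{C_d}}.
\]
\end{theorem}

For prime powers we get an explicit bound, which also covers the topological version of the conjecture. Given a continuous map $f:\Delta^{n-1}\to\rr^d$, let $T_k(f)$ be the number of unordered partitions of the vertices of $\Delta^{n-1}$ into $k$ faces whose images have a common point. We write
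\[
\beta_k=\frac{(k-1)^{k-1}}{k^{k-2}}>\frac ke .
\]

\begin{theorem}\label{thm:primepower}
If $k$ is a prime power, every continuous map $f:\Delta^{n-1}\to\rr^d$ satisfies
\[
T_k(f)\ge\frac{\beta_k^{\,n}}{k!}\ge\frac{((k-1)!)^d}{k^{(d+1)/2}}.
\]
\end{theorem}

In particular, for such $k$ a uniformly random labeling of $n$ points is a Tverberg partition with probability greater than $e^{-n}$. In Sierksma's example the probability is $(k!/k^k)^{d+1}$, so the base $e$ cannot be lowered. For $k=3$ our bound grows like $(16/9)^d$, compared with $(3/2)^d$ in \cite{VZ93} and the conjectured $2^d$.

The constant $C_d$ given by our proof is large. The next bound is uniform in the dimension.

\begin{theorem}\label{thm:uniform}
If $q\le k$ is a prime power, every set $X$ of $n$ points in $\rr^d$ satisfies
\[
T_k(X)\ge\frac{((k-1)!)^d}{k^{(d+1)(k-q+1/2)}}.
\]
\end{theorem}

Baker, Harman, and Pintz \cite{BHP01} proved that $[k-k^{0.525},k]$ contains a prime for all large $k$. Hence the loss in Theorem \ref{thm:uniform} is at most $\exp(O(dk^{0.525}\log k))$, with an absolute implied constant. We do not prove the exact form of Sierksma's conjecture, which remains open.

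The proofs take place in the polytope of fractional labelings. We construct a function on it that is nonnegative at the Tverberg partitions, is negative at the center if there are few of them, and has at least $n$ concave directions unless some point has a definite label. Morse theory then lets us push an equivariant cycle from the center to the boundary while avoiding the Tverberg partitions, which contradicts a Borsuk--Ulam type theorem. The function uses the Bethe entropy from the theory of permanents \cite{Gur11,Von13}, and $\beta_k$ is the constant in Schrijver's bound for perfect matchings in regular bipartite graphs \cite{Sch98}.

For general $k$ we let a group act on only $q$ of the labels, an idea used in \cite{BB26}. Done directly, this costs a factor $k^{d+1}$ for each remaining label. To prove Theorem \ref{thm:main} we avoid that cost by choosing the remaining parts with a random greedy process.

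We begin with two topological lemmas in Section \ref{sec:tools}, and construct the entropy function in Section \ref{sec:barrier}. Theorems \ref{thm:primepower} and \ref{thm:uniform} are proved in Section \ref{sec:prime}. We analyze the greedy process in Section \ref{sec:greedy} and prove Theorem \ref{thm:main} in Section \ref{sec:main}.

\section{Topological tools}\label{sec:tools}

We fix a prime $p$ and take all homology with coefficients in $\mathbb F_p$. The first lemma follows the method of Andreotti and Frankel \cite{AF59}.

\begin{lemma}\label{lem:morse}
Let $F$ be a convex polytope of dimension $D$. Let $\varphi:F\to\rr$ be continuous, and smooth on the relative interior $F^\circ$. Suppose its Hessian has at most $D-\ell$ positive eigenvalues at every point of $F^\circ$. Then every sublevel set $L=\{\varphi<t\}$ satisfies $H_j(L,L\cap\partial F)=0$ for $j<\ell$.
\end{lemma}

\begin{proof}
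We first show that for every $t'$,
\begin{equation}\label{eq:super}
H_i(F,\{\varphi>t'\})=0\qquad\text{for }i>D-\ell.
\end{equation}
We may remove $\partial F$ from both spaces without changing their homotopy types. Let $b$ be the sum of the logarithms of the affine functions defining the facets of $F$, scaled so that $b<-1$. It is concave and tends to $-\infty$ at $\partial F$.

Given a relative cycle, choose $\varepsilon>0$ so that $\varphi+\varepsilon b>t'$ on its boundary. Adding a small generic affine function to $\varphi+\varepsilon b$ gives a Morse function $\psi<\varphi$ with the same property and with $t'$ as a regular value. The function $-\psi$ is proper and bounded below on $F^\circ$, and its critical points have index at most $D-\ell$. Up to homotopy, $F^\circ$ is therefore obtained from $\{\psi\ge t'\}$ by attaching cells of dimension at most $D-\ell$ \cite{Mil63}. Since $\{\psi\ge t'\}\subset\{\varphi>t'\}$, this proves \eqref{eq:super}. The same vanishing holds in cohomology, as we work over a field.

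The set $L$ is an orientable manifold with boundary $L\cap\partial F$, and is exhausted by the compact sets $\{\varphi\le t'\}$ with $t'<t$. Lefschetz duality and excision give
\[
H_j(L,L\cap\partial F)\cong H_c^{D-j}(L)\cong\varinjlim_{t'<t}H^{D-j}(F,\{\varphi>t'\}),
\]
which is zero for $j<\ell$.
\end{proof}

Let $\Gamma=(\mathbb Z/p)^a$. For a $\Gamma$-space $Y$, we denote by $Y^\Gamma$ its fixed points and by $Y_\Gamma=(Y\times E\Gamma)/\Gamma$ its Borel construction. We use the standard fact behind the topological Tverberg theorem \cite{Oza87,Vol96}: \textit{a real representation of $\Gamma$ with no nonzero fixed vector has nonzero Euler class in $H^*(B\Gamma;\mathbb F_p)$.}

In the next lemma, $V$ is an $N$-dimensional orthogonal representation of $\Gamma$, and $P$ is a convex polytope with an affine $\Gamma$-action and a fixed point $\xi^\circ$. The pair $(Z,Z')$ consists of a finite polytopal complex and a subcomplex, with trivial action. Cells are closed, and a cell is \emph{inner} if it is not contained in $Z'$.

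\begin{lemma}\label{lem:obstruction}
Let $\Phi:Z\times P\to V$ be a continuous equivariant map with no zeros on $Z'\times P$. Suppose that for each inner cell $c$ we have invariant sets $A_c,G_c\subset L_c\subset P$ such that
\begin{enumerate}
\item $A_c\subset A_{c'}$, $G_c\subset G_{c'}$, and $L_c\subset L_{c'}$ if $c'$ is an inner face of $c$,
\item $G_c$ is a nonempty convex subset of $P^\Gamma$,
\item $\Phi$ has no zeros on $c\times A_c$, and
\item $H_j(L_c,A_c)=0$ for $j\le N-\dim c$.
\end{enumerate}
Then $\Phi(\cdot,\xi^\circ):(Z,Z')\to(V^\Gamma,V^\Gamma\setminus\{0\})$ induces the zero map in homology.
\end{lemma}

\begin{proof}
Write $C_*$ for cellular chains and $S_*$ for singular chains. Choose a singular cocycle representing the Thom class in $H^N(V_\Gamma,(V\setminus\{0\})_\Gamma)$. Pulling it back by $\Phi$, subdividing the cells of $Z$, and using the cross product, we obtain an $N$-cocycle $\omega$ on $C_*(Z)\otimes S_*(P_\Gamma)$. It vanishes over $Z'$, so it descends to $C_*(Z,Z')\otimes S_*(P_\Gamma)$. By (1), this complex has subcomplexes
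\[
\mathcal A=\bigoplus_{c\text{ inner}}c\otimes S_*((A_c)_\Gamma)\ \subset\ \mathcal L=\bigoplus_{c\text{ inner}}c\otimes S_*((L_c)_\Gamma).
\]
By (3), $\omega$ vanishes on $\mathcal A$. Condition (4) passes to the Borel constructions by the Serre spectral sequence. Filtering by $\dim c$, we get $H_N(\mathcal L/\mathcal A)=0$. Every $N$-cycle of $\mathcal L$ is thus homologous to one of $\mathcal A$, and $\omega$ vanishes on it.

Let $\nu=\dim V^\Gamma$. Take a $\nu$-cycle $z$ of $C_*(Z,Z')$, and suppose $\Phi(\cdot,\xi^\circ)$ sends it to $\mu$ times the generator. Let $\epsilon$ be the Euler class of $(V^\Gamma)^\perp$, and let $b$ be an $(N-\nu)$-cycle of $B\Gamma$ with $\langle\epsilon,b\rangle\ne0$. On $V^\Gamma\times B\Gamma$, the Thom class restricts to the product of the generator and $\epsilon$. Therefore
\[
\omega\big(z\otimes(\xi^\circ\times b)\big)=\pm\mu\langle\epsilon,b\rangle.
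\]
By (2) and the same filtration, the inclusion of $\bigoplus_c c\otimes S_*(G_c)$ in $C_*(Z,Z')\otimes S_*(P^\Gamma)$ is an isomorphism in homology. So $z\otimes\xi^\circ$ is homologous to a cycle of the smaller complex. Taking the product with $b$, we see that $z\otimes(\xi^\circ\times b)$ is homologous to a cycle of $\mathcal L$. Hence $\mu=0$.
\end{proof}

\section{Construction and basic properties of the entropy barrier}\label{sec:barrier}

For a finite set $U$, let $P=P_k(U)$ be the polytope of matrices $\xi=(\xi_{uj})$, with $u\in U$ and $j\in[k]$, whose rows $\xi_u$ are probability vectors. It is a product of simplices, and its vertices are the labelings in $[k]^U$. Its center $\xi^\circ$ has all entries equal to $1/k$. A row is \emph{pure} if it has an entry equal to $1$. We denote by $P_0$ the set of matrices with at least one pure row, which is a union of faces of $P$.

The Bethe entropy of a probability vector $a$ is
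\[
h(a)=\sum_j\big(-a_j\log a_j+(1-a_j)\log(1-a_j)\big).
\]
It is at most the Shannon entropy and vanishes on pure vectors. It equals $\log\beta_q$ if $a$ is uniform on $q$ labels.

\begin{definition}
Let $B\subset[k]^U$ and $0<\delta<1$. Put $w(\sigma)=1$ for $\sigma\in B$, and $w(\sigma)=\delta$ for all other labelings. The \emph{barrier} of $B$ is the function
\[
\varphi(\xi)=\mathcal E(\xi)-\sum_{u\in U}h(\xi_u),\qquad
\mathcal E(\xi)=\max_\pi\sum_\sigma\pi(\sigma)\log\frac{w(\sigma)}{\pi(\sigma)},
\]
where $\pi$ ranges over the probability distributions on the vertices of $P$ with mean $\xi$.
\end{definition}

The function $\mathcal E$ is concave and upper semicontinuous on a polytope, so it is continuous. Thus $\varphi$ is continuous. It is invariant under every permutation of the labels that preserves $B$. Jensen's inequality gives $\mathcal E\le\log\sum_\sigma w(\sigma)$, so
\begin{equation}\label{eq:center}
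\varphi(\xi^\circ)\le\log\big(|B|+\delta k^{|U|}\big)-|U|\log\beta_k.
\end{equation}

The next lemma is the reason for choosing $h$. The concavity of $h$, which we reprove along the way, is due to Vontobel \cite{Von13}.

\begin{lemma}\label{lem:connected}
Let $L=\{\varphi<t\}$ for some $t\in\rr$, and let $P'$ be a face of $P$, possibly $P$ itself. Then $H_j(L\cap P',L\cap P'\cap P_0)=0$ for $j<|U|$.
\end{lemma}

\begin{proof}
Consider first a probability vector $a$ with $\ell\ge2$ entries, all positive. On vectors $z$ with $\sum z_j=0$, the Hessian of $-h$ at $a$ is
\[
Q_a(z)=\sum_jz_j^2\left(\frac1{a_j}-\frac1{1-a_j}\right).
\]
Put $M=\sum z_j^2/a_j$. The Cauchy--Schwarz inequality applied to $z_j=-\sum_{i\ne j}z_i$ gives $z_j^2\le(1-a_j)(M-z_j^2/a_j)$, that is, $z_j^2/(1-a_j)\le a_jM$. Summing over $j$ shows that $Q_a\ge0$. If $e$ is a random pure vector with mean $a$, then
\begin{equation}\label{eq:trace}
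\ee\,Q_a(e-a)=\sum_ja_j(1-a_j)\left(\frac1{a_j}-\frac1{1-a_j}\right)=\ell-2.
\end{equation}

Now let $F$ be a face of $P$ not contained in $P_0$, and let $\xi\in F^\circ$. Row $u$ of $\xi$ has $\ell_u\ge2$ positive entries, and $\dim F=\sum_u(\ell_u-1)$. On $F$, the function $-\mathcal E$ is the Legendre transform of $\theta\mapsto\log\sum_{\sigma\in F}w(\sigma)e^{\langle\theta,\sigma\rangle}$, the sum being over the vertices of $F$. Hence $\mathcal E$ is smooth on $F^\circ$ with Hessian $-\Sigma^{-1}$, where $\Sigma$ is the covariance of the optimal distribution $\pi$ (see \cite[Chapter 3]{WJ08}). Since all weights are positive, $\Sigma$ is positive definite on the tangent space of $F$.

The Hessian of $\varphi|_F$ is $Q-\Sigma^{-1}$, where $Q=\bigoplus_uQ_{\xi_u}$. It is congruent to $\Sigma^{1/2}Q\Sigma^{1/2}-I$. The matrix $\Sigma^{1/2}Q\Sigma^{1/2}$ is positive semidefinite. As $Q$ is block diagonal, its trace depends only on the marginals of $\pi$, and by \eqref{eq:trace} it equals
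\[
\ee_\pi\,Q(\sigma-\xi)=\sum_u(\ell_u-2)=\dim F-|U|.
\]
So at most $\dim F-|U|$ of its eigenvalues exceed $1$. By Lemma \ref{lem:morse}, $H_j(L\cap F,L\cap\partial F)=0$ for $j<|U|$.

Finally, the open set $L$ has a triangulation compatible with the faces of $P$. We obtain $L\cap P'$ from $L\cap P'\cap P_0$ by adding sets $L\cap F$ as above in order of dimension, and the lemma follows by excision.
\end{proof}

To recover partitions from points of $P$, we fix a small $0<\eta<1/2$ and put
\[
\chi(a)=\max\{0,a-1+\eta\},\qquad I_j(\xi)=\{u:\chi(\xi_{uj})>0\}.
\]
The sets $I_j(\xi)$ are pairwise disjoint. A uniform row belongs to none of them, and at least one of them is nonempty if $\xi\in P_0$. A labeling \emph{extends} $\xi$ if it gives label $j$ to $I_j(\xi)$ for every $j$.

\begin{lemma}\label{lem:rounding}
Given $B$, $\delta$, and $t<0$, the following holds for all small enough $\eta$. If every labeling that extends $\xi$ is in $B$, then $\varphi(\xi)>t$.
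\end{lemma}

\begin{proof}
These labelings are the vertices of a face $F$. Taking $\pi$ to be a product distribution shows that $\mathcal E$ is at least the sum of the Shannon entropies of the rows on $F$. Hence $\varphi\ge0$ on $F$. The point $\xi$ is within $\eta$ of $F$ in the maximum norm, and $\varphi$ is uniformly continuous.
\end{proof}

For $U\subset U'$, we regard $P_k(U)$ as a subset of $P_k(U')$ by making the additional rows uniform.

\begin{lemma}\label{lem:monotone}
Suppose every labeling in $B'\subset[k]^{U'}$ restricts to one in $B\subset[k]^U$. Then their barriers, with the same $\delta$, satisfy $\varphi'\le\varphi+|U'\setminus U|$ on $P_k(U)$.
\end{lemma}

\begin{proof}
Restricting a random labeling to $U$ does not decrease its weight, and decreases its entropy by at most $|U'\setminus U|\log k$. Each additional row has Bethe entropy $\log\beta_k>\log k-1$.
\end{proof}

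\section{Prime powers and bounds uniform in the dimension}\label{sec:prime}

From now on we write $m=d+1$ and $\bar x=(x,1)$ for $x\in\rr^d$. Let $v_1,\ldots,v_k\in\rr^{k-1}$ form a regular simplex with $\sum v_j=0$. Permuting them defines an orthogonal action of the symmetric group on $V=\rr^m\otimes\rr^{k-1}$, a space of dimension $n-1$. As in Sarkaria's construction, $\sum a_j\otimes v_j=0$ if and only if $a_1=\cdots=a_k$.

\begin{proof}[Proof of Theorem \ref{thm:primepower}]
Let $U$ be the vertex set of $\Delta^{n-1}$, and let $B\subset[k]^U$ be the set of ordered Tverberg partitions, so $|B|=k!\,T_k(f)$. Suppose $|B|<\beta_k^n$. By \eqref{eq:center} we can choose $\delta$ and $t<0$ so that $L=\{\varphi<t\}$ contains $\xi^\circ$. Choose $\eta$ as in Lemma \ref{lem:rounding}.

Extend $y\mapsto\overline{f(y)}$ to a continuous, positively homogeneous map $\bar f:\rr^U_{\ge0}\to\rr^m$. Define $\Psi:P\to V$ by
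\[
\Psi(\xi)=\sum_{j=1}^k\bar f\big((\chi(\xi_{uj}))_{u\in U}\big)\otimes v_j.
\]
If $\xi\in P_0$ and $\Psi(\xi)=0$, the $k$ values of $\bar f$ are equal and nonzero. The faces $I_1(\xi),\ldots,I_k(\xi)$ then have intersecting images, so $\varphi(\xi)>t$ by Lemma \ref{lem:rounding}. Therefore
\begin{equation}\label{eq:nozero}
\Psi\text{ has no zeros on }\{\varphi\le t\}\cap P_0.
\end{equation}

Let an elementary abelian group $\Gamma$ of order $k$ act regularly on the labels, so that $V^\Gamma=0$. We apply Lemma \ref{lem:obstruction} with $Z=c$ a point, $Z'=\emptyset$, $\Phi=\Psi$, $L_c=L$, $A_c=L\cap P_0$, and $G_c=\{\xi^\circ\}$. Condition (4) is Lemma \ref{lem:connected}. We conclude that a map between two one-point spaces is zero on $H_0$, a contradiction.

For the second inequality, the power series of the logarithm gives $\beta_k/k=(1-1/k)^{k-1}\ge e^{-1+1/(2k)}$. Together with $k!\le k^{k+1/2}e^{1-k}$, this yields $\beta_k^{k-1}/(k-1)!\ge k^{-1/2}e^{(k-1)/(2k)}$. Since $m\ge3$,
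\[
\frac{\beta_k^n}{k!\,((k-1)!)^d}=\frac{\beta_k}k\left(\frac{\beta_k^{k-1}}{(k-1)!}\right)^m\ge k^{-m/2}e^{(k-2)/(2k)}\ge k^{-m/2}.\qedhere
\]
\end{proof}

A small perturbation of $X$ creates no new Tverberg partitions. For the remaining two theorems we may thus assume that $X$ is in strong general position \cite{Tve66}. This means that any $m$ points are affinely independent, and that disjoint subsets $A_i$ with $|A_i|\le m$ and $\sum_i(m-|A_i|)>d$ have affine hulls with no common point. By Carath\'eodory's theorem, no point can then be dropped from a Tverberg partition. Consequently every part has at most $m$ points, at most $d$ parts have fewer, and a common point of the parts lies in the interior of each part of size $m$.

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
We keep the notation above, with $U=X$ and $f$ affine. Now $\Gamma$ has order $q$, acts regularly on the first $q$ labels, and fixes the others. Put $n'=(q-1)m+1$. It suffices to prove that $|B|\ge\beta_q^{n'}$, since the last computation then gives
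\[
T_k(X)\ge\frac{q!}{k!}\cdot\frac{((q-1)!)^d}{q^{m/2}}\ge\frac{((k-1)!)^d}{k^{m(k-q+1/2)}}.
\]

Suppose $|B|<\beta_q^{n'}$. Let $\xi\in P^\Gamma$, and let $\varepsilon$ be the mass outside $B$ of the optimal distribution for $\mathcal E(\xi)$. Every labeling in $B$ uses the first $q$ labels at least $n'$ times, so the first $q$ columns of $\xi$ have sum at least $(1-\varepsilon)n'$. These columns are equal, so concavity of $h$ gives $\sum_uh(\xi_u)\ge(1-\varepsilon)n'\log\beta_q$. Jensen's inequality with the weights $\sqrt w$ now shows that
\[
\varphi(\xi)\le\log\big(|B|+\sqrt\delta\,k^n\big)-n'\log\beta_q+\varepsilon\big(\tfrac12\log\delta+n'\log\beta_q\big).
\]
For small $\delta$ we can therefore choose $t<0$ with $P^\Gamma\subset L=\{\varphi<t\}$. By \eqref{eq:nozero} and compactness, there is $\gamma>0$ with $\|\Psi\|\ge\gamma$ on $L\cap P_0$.

Let $Z$ be a large, finely subdivided cube centered at the origin of $V^\Gamma$, and let $Z'$ be its boundary. The map $\Phi(z,\xi)=\Psi(\xi)+z$ has no zeros on $Z'\times P$. For a cell $c$, let $P_c$ be the face of $P$ in which $u$ may receive label $j$ only if
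\[
\langle z,\bar u\otimes v_j\rangle\ge-\frac{\gamma^2}{2n}\qquad\text{for all }z\in c.
\]
This face is invariant and grows when we pass to a face of $c$. It is nonempty because $\sum v_j=0$ and $c$ is small. A zero of $\Phi$ in $c\times P_c$ satisfies $\|\Psi(\xi)\|^2=-\langle z,\Psi(\xi)\rangle\le\gamma^2/2$, so $\xi\notin L\cap P_0$. Hence Lemma \ref{lem:obstruction} applies with $L_c=L\cap P_c$, $A_c=L_c\cap P_0$, and $G_c=P_c^\Gamma$. This is a contradiction, because $\Phi(z,\xi^\circ)=z$.
\end{proof}

\section{Random greedy selection of simplices}\label{sec:greedy}

In the last two sections $d$ is fixed, $k$ is large, and implied constants depend only on $d$. We choose a prime $q\le k$ such that $s=k-q\le k^{0.525}$. Our aim is to assign to each deep point $x$ a list of $s$ disjoint simplices containing it, so that few Tverberg partitions begin with nearly that list.

Let $C$ be the set of points $x$ such that every closed half-space containing $x$ has at least $k$ points of $X$. It is compact and convex. It contains the common points of all Tverberg partitions, so it is nonempty. Choose a convex polytope $R$ with $C$ in its interior. A thin enough slab has at most $d$ points of $X$, so we can take $R$ so close to $C$ that every closed half-space meeting $R$ has at least $k-d$ points of $X$.

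A \emph{simplex} will be an $m$-subset of $X$, or its convex hull. Two simplices are \emph{disjoint} if they share no vertices. For $U\subset X$, let $\oo(x,U)$ be the set of simplices with vertices in $U$ and with $x$ in their interior.

\begin{lemma}\label{lem:options}
Every point lies on the boundary of $O(k^d)$ simplices. Moreover, there is a constant $K_0>0$ such that the following holds for $x,z\in R$ and $|X\setminus U|\le k/3$. We have $|\oo(x,U)|=\Theta(k^m)$, and
\[
|\oo(z,U)|\le\big(1+K_0\theta+K_0/k\big)\,|\oo(x,U)|,
\]
where $\theta$ is the fraction of $\oo(x,U)$ that is not in $\oo(z,U)$.
\end{lemma}

\begin{proof}
By general position, a point lies in the convex hulls of at most $d$ disjoint sets of size at most $d$. A maximal such family covers at most $d^2$ points, and every simplex with our point on its boundary uses one of them. This proves the first claim.

For the second we follow B\'ar\'any \cite{Bar82}. Every closed half-space containing $x$ has at least $k/2$ points of $U$. We can therefore remove, one after another, $\lfloor k/(2m)\rfloor$ disjoint subsets of $U$ of size at most $m$ whose convex hulls contain $x$. By the colorful Carath\'eodory theorem, any $m$ of them have a transversal whose convex hull contains $x$. This gives $\Omega(k^m)$ simplices, and all but $O(k^d)$ are in $\oo(x,U)$.

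Now write $\oo_x,\oo_z$ for the two families, and take $\tau\in\oo_z\setminus\oo_x$ and $\sigma\in\oo_x$. Extend $\tau$ to a triangulation of $\conv(\tau\cup\sigma)$ with vertices in $\tau\cup\sigma$. Some simplex $\rho\ne\tau$ of this triangulation contains $x$, and $\rho$ does not contain $z$. So either $\rho\in\oo_x\setminus\oo_z$ or $x\in\partial\rho$. A given $\rho$ is a subset of $\tau\cup\sigma$ for $O(k^m)$ pairs $(\tau,\sigma)$. Hence
\[
|\oo_z\setminus\oo_x|\cdot|\oo_x|\le O(k^m)\big(\theta|\oo_x|+O(k^d)\big),
\]
and the last claim follows.
\end{proof}

We also need an upper bound for perfect matchings. This is Luria's bound \cite{Lur17}, proved by Radhakrishnan's entropy method \cite{Rad97}. We include the argument because we need a polynomial error term.

\begin{lemma}\label{lem:matchings}
Fix $\kappa>0$ and let $\ell\ge2$ and $g\ge\kappa\ell^m$. An $m$-uniform hypergraph with $\ell m$ vertices and at most $g$ edges has at most $\ell^{O(1)}(g/\ell^m)^\ell(\ell!)^{m-1}$ perfect matchings. The implied constant depends on $m$ and $\kappa$.
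\end{lemma}

\begin{proof}
Take a uniformly random perfect matching, and give the vertices independent uniform times in $[0,1]$. Reveal the edge at each vertex in decreasing order of time. Let $N_v$ be the number of edges through $v$ that avoid all edges revealed before the turn of $v$. By the chain rule, the entropy of the matching is at most the expected sum of $\log N_v$ over the vertices $v$ that come first in their edge.

Fix the matching and the time $t$ of $v$. Then $v$ comes first with probability $t^{m-1}$. In that case the other matching edges are still hidden independently with probability $u=t^m$ each. There are $O(\ell^j)$ edges through $v$ that meet exactly $j$ of them, so the conditional expectation of $N_v$ is at most $\deg(v)u^{m-1}+\sum_{j=0}^{m-2}O((\ell u)^j)$. We have $t^{m-1}dt=du/m$, and the average degree is at most $g/\ell$. By Jensen's inequality and $g\ge\kappa\ell^m$, the entropy is at most
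\[
\ell\int_0^1\log\left(\frac g\ell\,u^{m-1}\Big(1+\frac{O(1)}{\ell u}\Big)^{m-1}\right)du=\ell\log\frac g\ell-(m-1)\ell+O(\log\ell).
\]
The lemma follows from $\ell!\ge(\ell/e)^\ell$.
\end{proof}

\begin{definition}
Choose $s$ independent, uniformly random orderings of the set of all simplices. For $x\in R$ put $U_0(x)=X$. For $t=1,\ldots,s$, let $\sigma_t(x)$ be the first member of $\oo(x,U_{t-1}(x))$ in the $t$-th ordering, and put $U_t(x)=U_{t-1}(x)\setminus\sigma_t(x)$.
\end{definition}

Lemma \ref{lem:options} applies at every step, since $sm=o(k)$. Using the same orderings for all $x$ is the correlated sampling of Broder \cite{Bro97}. The \emph{type} of a point is the face containing it in the arrangement of hyperplanes spanned by $X$. There are $k^{O(1)}$ types, and the list of $x$ depends only on its type. Two points are \emph{neighbors} if every simplex with one of them in its interior contains the other.

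\begin{lemma}\label{lem:agree}
There is a constant $D$ such that, with probability $1-o(1)$, any two neighbors $x,x'\in R$ satisfy $\sigma_t(x)=\sigma_t(x')$ for all but at most $D$ values of $t$.
\end{lemma}

\begin{proof}
After $i$ disagreements, the sets $U_t(x)$ and $U_t(x')$ differ in $O(i)$ points. The two families of available simplices have size $\Theta(k^m)$ and differ in $O((i+1)k^d)$ members. The next choices differ only if the first member of their union is one of these, which has probability $O((i+1)/k)$. The probability of at least $D$ disagreements is thus at most $\binom sD D!\,(O(1/k))^D\le(O(k^{-0.475}))^D$. For large $D$, a union bound over pairs of types finishes the proof.
\end{proof}

Let $x,z\in R$, and let $J\subset[s]$ with $|J|\le dD+d$. We denote by $N_t(x,z,J)$ the number of ordered Tverberg partitions $(A_1,\ldots,A_k)$ with $z\in\bigcap_j\conv A_j$ and $A_j=\sigma_j(x)$ for all $j\in[t]\setminus J$.

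\begin{lemma}\label{lem:few}
For every $K>0$ there is $K'=K'(d,K)$ such that, if $T_k(X)\le(k!)^dk^{-K'}$, then with probability $1-o(1)$ we have
\[
N_s(x,z,J)\le(q!)^mk^{-K}\qquad\text{for all such }x,z,J.
\]
\end{lemma}

\begin{proof}
Fix $x,z,J$ and put $Y_t=N_t(x,z,J)/((k-t)!)^m$, so $Y_0\le k^{-K'}$. At step $t$, write $\oo_x=\oo(x,U_t(x))$ and $\oo_z=\oo(z,U_t(x))$. We first claim that
\begin{equation}\label{eq:upper}
Y_t\le k^{O(1)}\left(\frac{|\oo_z|}{(k-t)^m}\right)^{k-t}.
\end{equation}
Indeed, a partition counted by $N_t$ has $k-t+O(1)$ parts that are not prescribed. Only $O(1)$ of them have fewer than $m$ points or use a point outside $U_t(x)$, and these can be chosen in $k^{O(1)}$ ways. The others form a perfect matching of the remaining points by $k-t+O(1)$ members of $\oo_z$. Apply Lemma \ref{lem:matchings} with $g=|\oo_z|=\Theta(k^m)$, and multiply by the $(k-t+O(1))!$ orders of the parts. This gives \eqref{eq:upper}.

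Suppose that $t+1\notin J$, and condition on the first $t$ steps. A partition counted by $N_t$ survives for at most one choice of $\sigma_{t+1}(x)$, so $\ee\,Y_{t+1}\le Y_t(k-t)^m/|\oo_x|$. None survives unless $\sigma_{t+1}(x)\in\oo_z$, which has probability $1-\theta$ in the notation of Lemma \ref{lem:options}. Put $\alpha=1/(1+K_0)$. By H\"older's inequality,
\begin{align*}
\ee\,Y_{t+1}^\alpha
&\le(1-\theta)^{1-\alpha}\big(1+K_0\theta+K_0/k\big)^\alpha\left(\frac{Y_t(k-t)^m}{|\oo_z|}\right)^\alpha\\
&\le e^{1/k}\left(\frac{Y_t(k-t)^m}{|\oo_z|}\right)^\alpha
\le k^{K_1/k}\,(Y_t^\alpha)^{1-1/(k-t)}.
\end{align*}
The second inequality uses $1-\alpha=\alpha K_0$. The third uses \eqref{eq:upper}, and $K_1>0$ depends only on $d$.

Let $a_t$ be the unconditional expectation of $Y_t^\alpha$. Jensen's inequality gives $a_{t+1}\le k^{K_1/k}a_t^{1-1/(k-t)}$ for $t+1\notin J$. For $t+1\in J$ we have $a_{t+1}\le k^ma_t$. Any $b\ge k^{-\alpha K'}$ satisfies $b^{1-1/(k-t)}\le b\,k^{2K'/k}$, so by induction
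\[
\log_ka_t\le-\alpha K'+m\,|J\cap[t]|+(K_1+2K')\,t/k.
\]
As $s=o(k)$, for large $k$ we get $a_s\le k^{-\alpha K'+m|J|+1}$. By Markov's inequality, the probability that $Y_s>k^{-K}$ is at most $k^{\alpha(K-K')+m|J|+1}$. There are $k^{O(1)}$ choices for $J$ and the types of $x$ and $z$, so a large enough $K'$ works.
\end{proof}

\section{An arbitrary number of parts}\label{sec:main}

We now use the lists of Section \ref{sec:greedy} for the first $s$ parts, and the barrier for the last $q$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $T_k(X)\ge1$, we may assume that $k$ is large by increasing $C_d$. Let $K$ be a large constant, chosen below, and let $K'$ be given by Lemma \ref{lem:few}. No implied constant will depend on $K$. We suppose that $T_k(X)\le(k!)^dk^{-K'}$ and derive a contradiction. Fix orderings for which the conclusions of Lemmas \ref{lem:agree} and \ref{lem:few} hold.

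\smallskip
\noindent\textit{Step 1: interpolating the lists.}
Choose a triangulation of $R$ that refines the arrangement of hyperplanes spanned by $X$, and call its faces \emph{tiles}. A simplex with a point of a tile in its interior contains the whole tile. In particular, the vertices of a tile are neighbors. For a tile $\rho$, let $J_\rho$ be the set of $j$ for which $\sigma_j$ is not constant on the vertices of $\rho$. Then $|J_\rho|\le dD$.

For $j\notin J_\rho$, let $\sigma_j(\rho)$ be the common value. For $j\in J_\rho$, choose a new simplex $\sigma_j(\rho)$ with the barycenter of $\rho$ in its interior, disjoint from all simplices already assigned to $\rho$ or to its faces. We do this in order of increasing $\dim\rho$. It is possible by Lemma \ref{lem:options}, since only $O(s)$ points are excluded. In both cases, $\sigma_j(\rho)$ contains every tile that has $\rho$ as a face.

For a maximal chain of tiles $\{x_0\}=\rho_0\subset\cdots\subset\rho_d$, put $S_j^*=\bigcup_i\sigma_j(\rho_i)\subset X$. Each $\sigma_j(\rho_i)$ is either new or equal to $\sigma_j(x_0)$, so $S_1^*,\ldots,S_s^*$ are pairwise disjoint. We have $S_j^*=\sigma_j(x_0)$ for $j\notin J_{\rho_d}$, and $\sum_j|S_j^*|\le sm+O(1)$.

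Consider the polytope of tuples $(x,y_1,\ldots,y_s)$, where $x\in R$ and each $y_j$ is a probability distribution on $X$ with mean $x$. A maximal chain determines the face on which each $y_j$ is supported in $S_j^*$. Let $Z$ be the union of these faces, and let $Z'$ be the subcomplex where $x\in\partial R$.

The projection $Z\to R$ has a continuous section. Namely, suppose that $x$ is a convex combination of the barycenters of $\rho_0,\ldots,\rho_d$. Let $y_j$ be the same convex combination of the barycentric coordinate vectors of $x$ in $\sigma_j(\rho_0),\ldots,\sigma_j(\rho_d)$.

\smallskip
\noindent\textit{Step 2: a barrier for each cell.}
Let $c$ be an inner cell of $Z$. On its relative interior, $x$ lies in the interior of $R$ and $y_j$ has a constant support $S_j$. Put $U_c=X\setminus\bigcup_jS_j$. The cell is locally defined by $sm$ affine equations in $d+\sum|S_j|$ variables, so
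\begin{equation}\label{eq:dimension}
\dim c+|U_c|\ge d+n-sm=qm.
\end{equation}
By general position, at most $d$ of the sets $S_j$ have fewer than $m$ points. Together with Step 1, this gives $|U_c|=qm+O(1)$.

An ordered Tverberg partition with $A_j\subset S_j$ for all $j\le s$ defines a labeling of $U_c$, in which the points of $A_{s+j}$ get label $j$. Let $B_c\subset[q]^{U_c}$ be the set of these labelings. Choose a maximal chain whose face contains $c$. Such a partition has $A_j=\sigma_j(x_0)$ for every $j\le s$, unless $j\in J_{\rho_d}$ or $|A_j|<m$. Summing the bound of Lemma \ref{lem:few} over $J$ and the type of $z$, we obtain
\[
|B_c|\le k^{O(1)-K}(q!)^m.
\]

Let $\varphi_c$ be the barrier of $B_c$ on $P_q(U_c)$, with $\delta=q^{-n}$. Put $t_c=|U_c|-1-\max_{c'}|U_{c'}|$, where $c'$ ranges over the inner cells, so $-O(1)\le t_c\le-1$. Let $L_c=\{\varphi_c<t_c\}$, and let $A_c$ be the set of points of $L_c$ with a pure row. We view them as subsets of $P=P_q(X)$. They are invariant under the cyclic action of $\Gamma=\mathbb Z/q$ on the labels.

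Since $\beta_q^{|U_c|}\ge k^{-O(1)}(q!)^m$, inequality \eqref{eq:center} lets us fix $K$ so that $\xi^\circ\in L_c$ for every $c$. We put $G_c=\{\xi^\circ\}$. If $c'$ is an inner face of $c$, then $U_c\subset U_{c'}$ and $B_{c'}$ restricts into $B_c$. Lemma \ref{lem:monotone} gives $L_c\subset L_{c'}$ and $A_c\subset A_{c'}$. By Lemma \ref{lem:connected} and \eqref{eq:dimension},
\[
H_j(L_c,A_c)=0\qquad\text{for }j\le qm-1-\dim c.
\]

\smallskip
\noindent\textit{Step 3: the test map.}
Choose $\eta$ so that Lemma \ref{lem:rounding} applies to every $\varphi_c$ with $t=-1$. Let $v_1,\ldots,v_q$ now form a centered regular simplex in $\rr^{q-1}$, and put $V=\rr^{q-1}\oplus(\rr^d)^q$. The group $\Gamma$ permutes the $v_j$ and the $q$ copies of $\rr^d$. We have $\dim V=qm-1$, and $V^\Gamma$ is the diagonal copy of $\rr^d$. Fix $o\in C$ and put $\lambda(x)=M\dist(x,C)$. Define the equivariant map
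\[
\Phi(x,y_1,\ldots,y_s,\xi)=\Big(\sum_{j=1}^qw_jv_j,\ e_1,\ldots,e_q\Big),
\]
where
\[
w_j=\sum_{u\in X}\chi(\xi_{uj}),\qquad e_j=\sum_{u\in X}\chi(\xi_{uj})(u-x)+\lambda(x)(o-x).
\]
For a large enough number $M$, it has no zeros on $Z'\times P$.

Suppose $\Phi$ has a zero in $c\times A_c$. All the $w_j$ are then equal to some $w$, which is positive because $\xi$ has a pure row. The point
\[
x'=x+\frac{\lambda(x)}w(x-o)
\]
lies in the convex hull of each of the disjoint sets $I_1(\xi),\ldots,I_q(\xi)\subset U_c$.

If $x\in C$, then $x'=x$ also lies in the convex hull of every $S_j$. Every labeling of $U_c$ that extends $\xi$ is then in $B_c$, so $\varphi_c(\xi)>-1$. This contradicts $\xi\in L_c$.

If $x\notin C$, some closed half-space containing $x$ has fewer than $k$ points of $X$. It misses $o$, so it contains $x'$. It then meets each of the $k$ disjoint sets $S_1,\ldots,S_s,I_1(\xi),\ldots,I_q(\xi)$, which is impossible.

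We have verified all the hypotheses of Lemma \ref{lem:obstruction}, so $\Phi(\cdot,\xi^\circ)$ is zero in homology. However, its composition with the section from Step 1 is the map
\[
(R,\partial R)\to(\rr^d,\rr^d\setminus\{0\}),\qquad x\mapsto\lambda(x)(o-x),
\]
which has degree $\pm1$ because $o$ is in the interior of $R$. This contradiction shows that $T_k(X)>(k!)^dk^{-K'}$ for all large $k$.
\end{proof}

\end{document}
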